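# The Price of a Polynomial Neighborhood: Large-Sample Local Maxima in Search over Equivalence Classes of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The search space of Chickering (2002a) has $O(n^3)$ locally scored operators at each equivalence class of Bayesian-network structures over $n$ variables. We ask how good the local maxima of a space of polynomial size can be. We work in the large-sample limit of the BIC or BDeu criterion, with discrete variables of bounded arity and a positive distribution that is perfect with respect to a DAG. The DAG need not be sparse. The *waste* of a model that contains the distribution is the fraction of its parameters in excess of the true number.

We first show that the original space has local maxima with exponentially many parameters when no true node has more than two parents. We then determine the best possible waste. For fixed $k\ge1$ and $\delta>0$, we give a space with $O(n^{k+1}\log n)$ locally scored operators per state in which every local maximum contains the distribution and has waste at most $2^{-k}+\delta$. Conversely, for binary variables, any space that guarantees waste $2^{-k}-\delta$ needs $\Omega(n^{k+2})$ operators at some state, whatever those operators do.

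## 1. Introduction

A search space for learning Bayesian networks should have few operators per state, and its local maxima should be good models. Chickering (2002a) achieved the first goal for equivalence classes of structures. His *E-space* has six kinds of operators, at most $O(n^3)$ of which apply at any state, and each can be scored locally. Greedy Equivalence Search, or GES (Meek, 1997; Chickering, 2002b), achieves the second goal. If the distribution is perfect with respect to a DAG, the true class is the only large-sample local maximum. A state can, however, have exponentially many GES operators.

Chickering and Meek (2015) reconcile the two goals when the true structure obeys a known bound, for example on the number of parents. We consider what a polynomial number of operators can guarantee with no such bound. Exact recovery is then impossible, so we measure the fraction of wasted parameters at the worst local maximum. All of our results concern the large-sample limit for positive, DAG-perfect discrete distributions.

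We show that this fraction can be exponentially close to one in E-space. With different operators and bounded arity, it falls to about one half with $O(n^2\log n)$ operators, to about one quarter with $O(n^3\log n)$, and so on. A lower bound shows that each of these constants is optimal. For binary variables and any fixed $\varepsilon<1/2$ that is not a power of two, the number of operators needed to guarantee waste $\varepsilon$ is therefore

$$n^{\lceil\log_2(1/\varepsilon)\rceil+1},$$

up to a factor of $O(\log n)$.

Section 2 reviews earlier work and fixes notation. Section 3 treats E-space, Section 4 gives the general lower bound, and Section 5 gives operators that attain it. Section 6 discusses limitations. The appendix contains the proofs.

## 2. Background

### 2.1 Bayesian Networks

There are $n$ variables, and variable $v$ has $r_v\ge2$ states. For a set $S$ of variables, let

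$$q(S)=\prod_{v\in S}r_v,\qquad w(S)=\prod_{v\in S}(r_v-1).$$

Then $q(S)=\sum_{S'\subseteq S}w(S')$. We call $w(S)$ the *weight* of $S$.

The *family* of a node in a DAG consists of the node and its parents. An *interaction* of the DAG is a set that contains some node $v$ and lies within the family of $v$. That node must be last in the set under any topological order, so it is unique. The number of free parameters of a DAG $\mathcal H$ is therefore

$$d(\mathcal H)=\sum_{S\text{ an interaction of }\mathcal H}w(S).\tag{1}$$

Apart from singletons, the interactions are the support of the characteristic imset of Studený, Hemmecke and Lindner (2010).

A structure *contains* a distribution if the distribution factors according to it. Throughout, the data are $m$ independent draws from a strictly positive distribution $p$ that is *perfect* with respect to a DAG $\mathcal G$. This means that the independences of $p$ are exactly the d-separations of $\mathcal G$. Almost every choice of parameters for $\mathcal G$ gives such a distribution (Meek, 1995).

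We reserve $\mathrm{Pa}$, $\mathrm{Fa}$ and $\mathrm{An}$ for parents, families and ancestors in $\mathcal G$, and we count a node among its own ancestors. The *moral graph* of a DAG joins every two nodes that share a family. Let $M(B)$ be the moral graph of the subgraph of $\mathcal G$ induced by $\mathrm{An}(B)$. Then $X\perp Y\mid Z$ holds if and only if $Z$ separates $X$ from $Y$ in $M(X\cup Y\cup Z)$ (Lauritzen et al., 1990).

### 2.2 Scoring in the Large-Sample Limit

The criterion is BIC or BDeu, written as a sum of local terms $s(y,Z)$ for a node $y$ with parents $Z$. Define

$$\Delta(x,y\mid Z)=s(y,Z\cup\{x\})-s(y,Z).$$

Besides score equivalence, we use two standard properties (Haughton, 1988; Chickering, 2002b).

- **(S1)** $\Delta(x,y\mid Z)/m$ converges in probability to the conditional mutual information $I(x;y\mid Z)$. If $x\perp y\mid Z$, then $\Delta(x,y\mid Z)=-\frac12(r_x-1)(r_y-1)q(Z)\log m+O_p(1)$.
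- **(S2)** In the limit, a structure that contains $p$ outscores every structure that does not. Of two structures that contain $p$, one with fewer parameters scores higher.

Every statement about scores is meant to hold with probability tending to one as $m\to\infty$, with $n$ and $p$ fixed.

### 2.3 Search Spaces over Equivalence Classes

A *search space* assigns to each equivalence class, or *state*, a set of operators that lead to other states. The assignment does not depend on the data. The *branching factor* is the largest number of operators at a state. A state is a *local maximum* if none of its operators increases the score.

**Definition 1** *A search space* guarantees waste $\varepsilon$ *if, for every $\mathcal G$ and $p$ as above, every local maximum $\mathcal P^c$ contains $p$ and satisfies*

$$d(\mathcal P^c)-d(\mathcal G)\le\varepsilon\,d(\mathcal P^c).$$

The GES operators move to the *inclusion boundary* of a state. They guarantee waste zero (Chickering, 2002b; see also Castelo and Kočka, 2003), but the boundary can be intractably large (Auvray and Wehenkel, 2002).

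The closest earlier work is Selective GES (Chickering and Meek, 2015). Its deletions condition on all but a bounded number of the nodes in a maximal clique, and we borrow them as one of our operator types. Chickering and Meek prove exact recovery when $\mathcal G$ satisfies a matching complexity bound. Their theorem does not address the case in which the bound fails. Chickering (2020) controls the size of the conditioning sets, again in terms of the complexity of $\mathcal G$.

On the negative side, Zhou and Chang (2023) give a small example on which a sampler based on a variant of the E-space operators mixes slowly. Auvray and Wehenkel (2008) study greedy search among chordal graphs and show that it can stop too early when there are hidden variables. Mokhtarian et al. (2021) and Franquesa Monés, Zhang and Uhler (2026) prove lower bounds on the number of independence tests needed for exact recovery. Our lower bound adapts a device familiar from such results, which is to hide an independence inside a clique. We know of no earlier bounds that relate the branching factor to the number of excess parameters at local maxima.

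### 2.4 General Notation and Results

We represent a state by its completed PDAG $\mathcal P^c$. Following Chickering (2002a), $\Pi_x$ and $N_x$ are the parents and the undirected neighbors of $x$ in $\mathcal P^c$, and

$$N_{x,y}=N_x\cap N_y,\qquad \Omega_{x,y}=\Pi_x\cap N_y.$$

A *component* is a connected component of the undirected part of $\mathcal P^c$. A *member* is a DAG in the class. We use three known facts.

- **(F1)** The components are chordal and have no directed edges inside them. All nodes of a component have the same parents. The components can be listed as $K_1,K_2,\dots$ so that every directed edge points to a later component (Andersson, Madigan and Perlman, 1997).
- **(F2)** Choose an ordered clique in each component. Some member has a topological order that lists the components in turn and starts each one with its chosen clique (Chickering, 2002a, Lemmas 27 and 30).
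- **(F3)** A connected chordal graph has no more maximal cliques than nodes. They can be arranged in a *clique tree*, in which the cliques containing any given node form a subtree (Blair and Peyton, 1993).

A *maximal clique* of a state always means a maximal clique of one of its components. For such a clique $Q$, let $F_Q$ be the union of $Q$ and the parent set of its component. We fix one clique tree for each component.

## 3. Local Maxima of E-Space

The operators of E-space insert or delete an undirected edge (InsertU, DeleteU), insert, delete or reverse a directed edge, or create a v-structure (MakeV). They connect every pair of states, but they do not guarantee any constant waste below one.

**Theorem 2** *There is a constant $c>0$ with the following property. For infinitely many $n$, there is a DAG $\mathcal G$ on $n$ binary variables, with at most two parents and three adjacent nodes per node and with $d(\mathcal G)<3n$, such that:*

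1. *For every positive perfect $p$, E-space has a local maximum that contains $p$ and has a clique of at least $cn$ nodes. It therefore has at least $2^{cn}-1$ parameters.*
2. *For some positive perfect $p$, greedy search in E-space from the empty graph never directs an edge. Its output has a clique of at least $cn$ nodes or omits at least $cn$ edges of $\mathcal G$.*

The second part rests on a competition between two operators. From an undirected state, only MakeV can create a directed edge. Whenever MakeV is valid, so is the insertion of an edge between its two endpoints, and that insertion gains strictly more likelihood unless a certain independence holds exactly. In our example MakeV is never the best improving move.

## 4. A Lower Bound for Every Search Space

The next result places no restriction on the operators. They need not be local, reversible or efficiently computable.

**Theorem 3** *Fix an integer $k\ge1$ and a number $0\le\varepsilon<2^{-k}$. Every search space over $n$ binary variables that guarantees waste $\varepsilon$ has branching factor $\Omega(n^{k+2})$.*

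The proof considers the complete graph. In the true DAG, $k$ final nodes depend on everything before them and account for all but about a $2^{-k}$ fraction of the parameters of the complete graph. Nearly all of the remaining parameters are unnecessary. To remove any of them, an operator must in effect identify the $k$ final nodes and two further nodes.

## 5. Operators That Attain the Bound

Let $T\subseteq N_y$ be a clique, possibly empty, and let $x\in\Pi_y\cup T$. By (F2), some member gives $y$ the parents $\Pi_y\cup T$. The operator $\mathrm{Delete}(x,y,T)$ removes $x\to y$ from that member. It is a GES deletion. By (S1), it increases the score exactly when

$$x\perp y\mid(\Pi_y\cup T)\setminus\{x\},\tag{2}$$

in which case we say that it *improves*.

For $k\ge1$, the *full space of order $k$* has the operators in Table 1. Each is scored with two local terms.

| Type | Operators | Number |
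|---|---|---|
| Insertion | Fix one member and a topological order of it. Add any missing forward edge. | $O(n^2)$ |
| Parent deletion | $\mathrm{Delete}(x,y,\emptyset)$ for each $x\in\Pi_y$. | $O(n^2)$ |
| $\Omega$-deletion | For each edge $y\to z$ such that $\Omega_{z,y}$ is a clique and $\Pi_y\not\subseteq\Pi_z$: $\mathrm{Delete}(x,y,\Omega_{z,y})$ for one arbitrary $x\in\Pi_y\setminus\Pi_z$. | $O(n^2)$ |
| Clique deletion | $\mathrm{Delete}(x,y,Q\setminus(J\cup\{y\}))$ for each maximal clique $Q$, $y\in Q$, $J\subseteq Q\setminus\{y\}$ with at most $k-1$ nodes, and $x\in F_Q\setminus(J\cup\{y\})$. | $O(n^{k+2})$ |

Table 1: Operators of the full space of order $k$.

**Theorem 4** *The full space of order $k$ guarantees waste $2^{-k}$. Each of its local maxima has the same moral graph and the same maximum number of parents as $\mathcal G$.*

For $k=1$ the branching factor is $O(n^3)$, as in E-space, and every local maximum has at most twice the true number of parameters.

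To match Theorem 3, we must save almost a factor of $n$ among the clique deletions. Fix an integer $t\ge2$, and *mark* nodes in each maximal clique as follows.

1. For each clique $Q$ and each neighbor $Q'$ in its clique tree, mark in $Q$ one node of $Q\setminus Q'$.
2. Call $Q$ *heavy* if $q(F_Q)\ge\max_{Q'}q(F_{Q'})/(tn)$. Divide the heavy cliques into *levels* according to $\lfloor\log_2q(F_Q)\rfloor$.
3. Hang all the clique trees from a dummy root, regarded as the empty set. List each level in depth-first preorder. Cut the list into consecutive *groups* of $t$ cliques, leaving a remainder of fewer than $t$.
4. In each clique of a group, mark the nodes that are not common to the whole group. In each clique of a remainder, mark every node.

The *thin space of order $k$* is the full space with one restriction. A clique deletion with $|J|=k-1$ is kept only if some node of $J\cup\{x,y\}$ is marked in $Q$.

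**Theorem 5** *The thin space of order $k$ guarantees waste $2^{-k}+6/t$. For fixed $k$ and $t$ and bounded arity, its branching factor is $O(n^{k+1}\log n)$.*

The proofs have three steps. The parent deletions and $\Omega$-deletions force the order of the components to agree with $\mathcal G$. The clique deletions then force each unnecessary interaction to have $k$ later nodes in some clique. Finally, the nonempty subsets of $k$ such nodes let us charge the interaction to $2^k-1$ true ones. In the thin space, the second step can fail for at most one clique per group.

**Corollary 6** *Fix $0<\varepsilon<1/2$ that is not a power of two, and let $k=\lceil\log_2(1/\varepsilon)\rceil$. For binary variables, the least branching factor of a space that guarantees waste $\varepsilon$ is $\Omega(n^{k+1})$ and $O(n^{k+1}\log n)$.*

**Proof:** We have $k\ge2$ and $2^{-k}<\varepsilon<2^{-(k-1)}$. Apply Theorem 5 with $t$ large, and Theorem 3 with $k-1$ in place of $k$. □

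A state with the guarantee of Theorem 5 can also be reached quickly. Apply improving insertions until none remains, and then do the same with deletions. The first phase ends at a state that contains $p$ (Lemma 8), and deletions satisfying (2) preserve this property. The proofs use insertions for nothing else. Each phase has at most $\binom n2$ steps, so $O(n^{k+3}\log n)$ local scores are evaluated in all.

## 6. Discussion

In the large-sample limit, the poor local maxima of E-space are not forced by its size. A space of the same order of size reduces an exponential excess of parameters to a factor of two. A further logarithmic factor in size brings the ratio arbitrarily close to $4/3$, and no space with $o(n^4)$ operators guarantees a smaller constant.

We give no sample-size bounds and no experiments. The effects in Theorems 2 and 3 involve very large conditional tables, so they may appear only with very large samples. The DAGs in Theorem 3 are dense, which is consistent with the exactness of Selective GES on sparse structures. Our counting is specific to discrete variables and does not cover Gaussian parameter counts. We also leave open whether the logarithm in Corollary 6 is needed, and what the exponent is when $\varepsilon$ is exactly a power of two.

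## Appendix A. Detailed Proofs

Sections A.1 to A.3 describe the local maxima of our spaces. Sections A.4 and A.5 prove the two upper bounds. Sections A.6 and A.7 prove the two negative results.

### A.1 Preliminary Results

List the components as in (F1), and let $U_i=K_1\cup\dots\cup K_i$.

**Lemma 7** *In every member of $\mathcal P^c$, the interactions are exactly the sets $S$ such that $S\subseteq F_Q$ and $S\cap Q\ne\emptyset$ for some maximal clique $Q$. Each $F_Q$ is a family of the member, and $\sum_Qq(F_Q)\le2d(\mathcal P^c)$.*

**Proof:** No undirected edge of $\mathcal P^c$ takes part in a v-structure. A node and its parents inside its own component therefore form a clique, so every interaction has the stated form. Conversely, given such an $S$, the last node of $S\cap Q$ in the member has the rest of $S$ among its parents.

In particular, the family of the last node of $Q$ includes $F_Q$, and equals it by maximality. Distinct cliques give distinct nodes, and the node for $Q$ has at least $q(F_Q)/2$ parameters. □

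The next lemma is the usual argument for the forward phase of GES (Chickering, 2002b).

**Lemma 8** *If no insertion in Table 1 increases the score, then $\mathcal P^c$ contains $p$.*

**Proof:** Consider the fixed member and order. By (S1), each node is independent, given its parents, of each single predecessor that is not a parent. These independences are d-separations in $\mathcal G$, so they hold jointly for all such predecessors. Hence $p$ factors according to the member. □

**Lemma 9** *Suppose $\mathcal P^c$ contains $p$. If $u\in K_i$ and $v\in U_i$ are distinct and not adjacent in $\mathcal P^c$, then $u\perp v\mid U_i\setminus\{u,v\}$.*

**Proof:** In any member, $U_i$ is closed under taking parents. A common child of $u$ and $v$ in $U_i$ would lie in $K_i$, and would put an undirected edge of $\mathcal P^c$ into a v-structure. Thus $u$ and $v$ are not adjacent in the moral graph of the member restricted to $U_i$, and the member implies the independence. □

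### A.2 The Order of the Components

**Lemma 10** *Suppose $\mathcal P^c$ contains $p$, and no parent deletion or $\Omega$-deletion improves. Then $\mathrm{An}(U_i)=U_i$ for every $i$.*

**Proof:** Descendants in this proof are taken in $\mathcal G$. If the lemma fails, some node has a descendant in an earlier component. Choose such a node $z\in K_i$ with $i$ as small as possible. Put $U=U_{i-1}$ and $P=\Pi_z$.

The node $z$ belongs to $M(U)$. Let $C$ be its connected component in $M(U)-U$, and let $\partial C$ be the set of nodes of $U$ that are adjacent to $C$ in $M(U)$. Every node of $C$ has a directed path to $U$, and this path first enters $U$ in $\partial C$. Thus $\partial C\ne\emptyset$ and $C\subseteq\mathrm{An}(\partial C)$.

*Step 1: $P=\partial C$.* A member in which $z$ starts its component shows that $z\perp U\setminus P\mid P$. Hence $P$ separates $z$ from $U\setminus P$ in $M(U)$, which gives $\partial C\subseteq P$. Suppose $x\in P\setminus\partial C$. Then $P\setminus\{x\}$ separates $z$ from $x$ in $M(U)$, and so also in its subgraph $M(P\cup\{z\})$. The parent deletion $\mathrm{Delete}(x,z,\emptyset)$ would improve.

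Let $K_l$ be the last component that meets $P$. Choose $y\in P\cap K_l$ with no proper descendant in $P\cap K_l$. Because $l<i$, the node $y$ has no descendant in a component before $K_l$. It therefore has no proper descendant in $B=P\cup\Pi_y$.

*Step 2: $T=\Omega_{z,y}$ is a clique, and $B=\Pi_y\cup T\cup\{y\}$.* If $c\in C$, every child of $c$ in $\mathrm{An}(U)$ is adjacent to $c$ in $M(U)$, and so lies in $C\cup P\subseteq\mathrm{An}(P)$. It follows that every edge of $M(U)$ with an endpoint in $C$ is an edge of $M(P)$, and hence of $M(U_l)$.

Any two nodes of $P$ are therefore joined in $M(U_l)$ by a path whose interior lies in $C$. They are dependent given the rest of $U_l$. By Lemma 9, each node of $P\cap K_l$ is adjacent in $\mathcal P^c$ to every other node of $P$. Thus $P\cap K_l=T\cup\{y\}$ is a clique, and $P\setminus K_l\subseteq\Pi_y$.

*Step 3: $\Pi_y\not\subseteq P$.* Otherwise $P=\Pi_y\cup T\cup\{y\}$. By (F2), some member gives $y$ the parents $\Pi_y\cup T$ and gives $z$ the parents $P$. The edge $y\to z$ is covered in that member, so reversing it gives an equivalent DAG (Chickering, 1995). But this edge is directed in $\mathcal P^c$.

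*Step 4: $\mathrm{Pa}(y)\subseteq C\cup P$.* By Step 1, $y$ is adjacent in $M(U)$ to some $c\in C$. Suppose that $c$ is a child of $y$, or that $c$ and $y$ have a common child in $\mathrm{An}(U)$. In both cases $y$ has a child in $C\cup P\subseteq\mathrm{An}(P)$, and hence a proper descendant in $P$, which is impossible. So $c$ is a parent of $y$. Every other parent of $y$ is adjacent to $c$ in $M(U)$, and therefore lies in $C\cup P$.

By Steps 2 and 3, Table 1 includes an $\Omega$-deletion $\mathrm{Delete}(x,y,T)$ with $x\in\Pi_y\setminus P$. Because $y$ has no proper descendant in $B$, its neighbors in $M(B)$ are its parents. These lie in $C\cup P$, whereas $x$ does not. A path can leave $C$ only through $P$, so every path from $y$ to $x$ in $M(B)$ has an interior node in $P$. Thus $x\perp y\mid B\setminus\{x,y\}$. The deletion improves, which is a contradiction. □

### A.3 Deletions within a Component

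In Sections A.3 to A.5, $\mathcal P^c$ contains $p$ and satisfies the conclusion of Lemma 10. By Lemmas 8 and 10, this covers every local maximum of the full or thin space.

We can then fix a topological order of $\mathcal G$ that lists $K_1,K_2,\dots$ in turn. The words *before*, *after* and *last* now refer to this order. For a maximal clique $Q$ and $y\in Q$, let $T(Q,y)$ and $J(Q,y)$ be the nodes of $Q$ before and after $y$, respectively. Call $Q$ a *home* of $y$ if $y\in Q$ and $\mathrm{Fa}(y)\subseteq F_Q$.

**Lemma 11** *Every node has a home. Moreover, let $y\in Q$ and $T=T(Q,y)$. Then $\mathrm{Delete}(x,y,T)$ improves in each of the following cases.*

*(a) $Q$ is a home of $y$, and $x\in(\Pi_y\cup T)\setminus\mathrm{Pa}(y)$.*

*(b) Some $Q^*\ne Q$ is a home of $y$, and $x\in T\setminus Q'$, where $Q'$ follows $Q$ on the tree path to $Q^*$.*

**Proof:** Let $y\in K_i$. By Lemma 9, every edge of $M(U_i)$ that touches $K_i$ is an adjacency of $\mathcal P^c$. The set $\mathrm{Fa}(y)\subseteq U_i$ is a clique of $M(U_i)$. Its part in $K_i$ is therefore a clique of $\mathcal P^c$, and the rest lies in $\Pi_y$. So $y$ has a home.

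In case (a), the set $\Pi_y\cup T$ comes before $y$, and it still includes $\mathrm{Pa}(y)$ after $x$ is removed. The Markov property of $\mathcal G$ gives (2).

In case (b), cut the tree edge between $Q$ and $Q'$. Let $R$ be the set of nodes outside $Q$ that lie in a clique on the side of $Q'$. Let $Z=\Pi_y\cup(Q\cap Q')$. By (F3) and the first paragraph, every neighbor of $R$ in $M(U_i)$ lies in $R\cup Z$. Also $\mathrm{Pa}(y)\subseteq F_{Q^*}\subseteq R\cup Z$, whereas $x\notin R\cup Z$.

Now consider the subgraph $M(\Pi_y\cup T\cup\{y\})$ of $M(U_i)$. Its last node is $y$, so the neighbors of $y$ in it are the parents of $y$. Every path from $y$ to $x$ in this subgraph therefore has an interior node in $Z$. That node comes before $y$, so it belongs to $(\Pi_y\cup T)\setminus\{x\}$. This proves (2). □

Because every node has a home, Lemma 7 shows that every interaction of $\mathcal G$ is an interaction of $\mathcal P^c$. Call the other interactions of $\mathcal P^c$ *spurious*. By (1), their total weight is $d(\mathcal P^c)-d(\mathcal G)$.

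**Lemma 12** *Let $S$ be spurious, with last node $y$. There are a maximal clique $Q\ni y$ with $S\subseteq F_Q$ and a node $x$ such that $\mathrm{Delete}(x,y,T(Q,y))$ improves.*

**Proof:** By Lemma 7, some maximal clique $Q\ni y$ has $S\subseteq F_Q$. Choose one that is as close as possible to a home of $y$ in the clique tree.

If $Q$ is a home, take $x\in S\setminus\mathrm{Fa}(y)$. Such a node exists because $S$ is spurious, and Lemma 11(a) applies. Otherwise, let $Q'$ be the next clique toward a nearest home. Then $y\in Q'$ by (F3), and $S\not\subseteq F_{Q'}$ by the choice of $Q$. Any $x\in S\setminus F_{Q'}$ lies in $T(Q,y)\setminus Q'$, so Lemma 11(b) applies. □

### A.4 Proof of Theorem 4

For each spurious $S$, fix a spurious set $S^+\supseteq S$ whose last node $y_S$ is as late as possible. Let $Q_S$ be a clique given by Lemma 12 for $S^+$. Call $S$ *deep* if $|J(Q_S,y_S)|\ge k$.

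**Lemma 13** *The deep sets have total weight at most $2^{-k}d(\mathcal P^c)$.*

**Proof:** For each deep $S$, fix a set $J_S$ of $k$ nodes of $J(Q_S,y_S)$. Consider the $2^k$ sets $S\cup R$ with $R\subseteq J_S$. Each is an interaction of $\mathcal P^c$ by Lemma 7, and each has weight at least $w(S)$.

If $R\ne\emptyset$, the last node of $S\cup R$ comes after $y_S$. By the choice of $S^+$, this set is not spurious. All of $J_S$ comes after $S$, so $S$ is the longest initial segment of $S\cup R$ that is spurious. Thus $S\cup R$ determines $S$, and the collections belonging to different deep sets are disjoint. Equation (1) now gives

$$2^k\sum_{S\text{ deep}}w(S)\le d(\mathcal P^c).\qquad\square$$

Let $\mathcal P^c$ be a local maximum of the full space. The improving deletion in Lemma 12 cannot be one of its operators, so $|J(Q,y)|\ge k$ in every application of that lemma. Every spurious set is therefore deep, and Lemma 13 gives the bound on the waste.

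Next, no $F_Q$ is spurious. If it were, Lemma 12 would have to return $Q$ itself, and no node of $Q$ comes after the last node of $F_Q$. Hence each family of a member lies within a family of $\mathcal G$. The converse holds because every node has a home and each $F_Q$ is a family of the member. The two structures therefore have the same maximal families. These determine the moral graph and the maximum number of parents. □

### A.5 Proof of Theorem 5

**Waste.** Let $\mathcal P^c$ be a local maximum of the thin space. Call a maximal clique $Q$ *blind* if it has at least $k$ nodes, its last $k$ nodes are unmarked, and it is the only home of the earliest of those $k$ nodes.

We claim that $Q_S$ is blind whenever $S$ is spurious and not deep. Write $Q=Q_S$, $y=y_S$ and $J=J(Q,y)$. The improving deletion from Lemma 12 is a clique deletion of the full space, and it must have been dropped. So $|J|=k-1$, and no node of $J\cup\{y\}$ is marked in $Q$.

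Suppose $y$ had a home other than $Q$, and let $Q'$ be the next clique toward it. Some $x\in Q\setminus Q'$ is marked in $Q$, and this node must lie in $T(Q,y)$. Then $\mathrm{Delete}(x,y,T(Q,y))$ belongs to the thin space, and it improves by Lemma 11(b). This is a contradiction. Since $y$ has a home, the claim follows.

A group has at most one blind clique. Indeed, suppose $Q_1$ and $Q_2$ are blind and in the same group. The last $k$ nodes of each are unmarked, so they lie in $Q_1\cap Q_2$ and are the last $k$ nodes of that intersection. Each clique is then the only home of the same node, so $Q_1=Q_2$.

Within a group, the values $q(F_Q)$ differ by less than a factor of two. A blind clique thus carries at most a $2/t$ share of the total for its group. No clique in a remainder is blind. There are at most $n$ cliques that are not heavy, and together they contribute at most $\max_Qq(F_Q)/t$. By Lemma 7,

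$$\sum_{Q\text{ blind}}q(F_Q)\le\frac3t\sum_Qq(F_Q)\le\frac6t\,d(\mathcal P^c).$$

Every spurious set that is not deep is a subset of $F_Q$ for some blind $Q$, and the subsets of $F_Q$ have total weight $q(F_Q)$. Together with Lemma 13, this bounds the waste by $2^{-k}+6/t$.

**Branching factor.** Consider an arbitrary state, and let $r=\max_vr_v$. We show that there are $O(n\log n)$ marks. Step 1 of the marking places fewer than $2n$. There are at most $\log_2(tn)+2$ levels, and the remainder of each level receives fewer than $tn$ marks. It remains to count the marks placed in groups by Step 4.

Let $Q_1$ and $Q_2$ be consecutive cliques of a level, and let $A$ be their lowest common ancestor in the rooted tree. The *top clique* of a node is the clique nearest the root that contains it. Let $\nu$ be the number of nodes whose top clique lies on the path from $Q_1$ to $Q_2$ and is not $A$. By (F3),

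$$|Q_1\setminus A|+|Q_2\setminus A|\le\nu.$$

If $A$ is the dummy root, then $A\setminus Q_i$ is empty. Otherwise $A$ and $Q_i$ belong to the same component. Because $Q_i$ is heavy,

$$2^{|A\setminus Q_i|}\le q(A\setminus Q_i)=\frac{q(F_A)}{q(F_{Q_i})}\,q(Q_i\setminus A)\le tn\,r^{|Q_i\setminus A|}.$$

In both cases, the symmetric difference satisfies

$$|Q_1\triangle Q_2|\le(1+\log_2r)\,\nu+2\log_2(tn).$$

A rooted subtree occupies an interval of the preorder. The paths between consecutive cliques of one level therefore use each tree edge at most twice, and the values $\nu$ for that level sum to at most $2n$. There are fewer than $n$ consecutive pairs over all levels. The symmetric differences thus have total size $O(n\log n)$.

A node that Step 4 marks in a group lies in the symmetric difference of two consecutive cliques of that group. It is marked in at most $t$ cliques of the group. The number of marks is therefore $O(n\log n)$.

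A clique deletion with $|J|=k-1$ names $k+1$ nodes, so each mark accounts for $O(n^k)$ of them. Clique deletions with smaller $J$ number $O(n^{k+1})$, and the other operators number $O(n^2)$. The total is $O(n^{k+1}\log n)$. □

### A.6 Proof of Theorem 3

Choose a constant integer $a\ge2$ with $2^{-k}\left(1-(a+1)2^{-a}\right)\ge\varepsilon$. Partition the nodes into sets $Z$, $X$ and $J$ with $|X|=a$ and $|J|=k$. Order the nodes so that $Z$ comes first, then $X$, then $J$. Let $\mathcal G_{X,J}$ have every forward edge except those inside $X$, and fix a positive distribution $p_{X,J}$ that is perfect with respect to it.

A nonempty set fails to be an interaction of $\mathcal G_{X,J}$ exactly when it avoids $J$ and has at least two nodes of $X$. All weights equal one. The complete graph therefore has waste

$$\frac{2^{n-k-a}(2^a-a-1)}{2^n-1}>\varepsilon.$$

It contains $p_{X,J}$ and cannot be a local maximum. By (S2), one of its operators must lead to another state that contains $p_{X,J}$.

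Consider any state other than the complete graph, and fix one independence $x\perp y\mid W$ that it implies. Let $R$ be the set of nodes outside $W\cup\{x,y\}$. If the state contains $p_{X,J}$, this independence is a d-separation in $\mathcal G_{X,J}$. Then $x,y\in X$, the set $W$ includes their common parents $Z$, and $W$ avoids their common children $J$. Hence

$$J\subseteq R\subseteq X\cup J.$$

This leaves at most $2^{a+k}$ choices for $J$ and at most $n^{a-2}$ choices for $X$. The number of operators at the complete graph is thus at least

$$\frac{\binom na\binom{n-a}k}{2^{a+k}\,n^{a-2}}=\Omega(n^{k+2}).\qquad\square$$

### A.7 Proof of Theorem 2

**The network.** There is a constant $0<\gamma\le1$ such that, in almost every cubic graph on $L$ nodes, each set $A$ of at most $L/2$ nodes has at least $\gamma|A|$ edges leaving it (Bollobás, 1988). Almost every cubic graph is also Hamiltonian (Robinson and Wormald, 1992). For large even $L$, take a graph $\Gamma$ with both properties. Let $x_1,\dots,x_L$ be a Hamiltonian cycle. The remaining edges form a perfect matching.

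The DAG $\mathcal G$ consists of the *chain* $x_1\to\dots\to x_L$ and, for each matched pair $\{x,y\}$, a new *sink* $h$ with parents $x$ and $y$. We call $\{x,y,h\}$ a *triple*. Then $n=3L/2$ and $d(\mathcal G)=4L-1<3n$.

**Lemma 14** *A chordal graph on the nodes of $\Gamma$ has a clique of more than $\gamma L/24$ nodes or omits at least $\gamma L/8$ edges of $\Gamma$.*

**Proof:** A chordal graph on $L$ nodes has a clique $Q$ whose removal leaves connected pieces of at most $L/2$ nodes (Gilbert, Rose and Edenbrandt, 1984). Suppose $|Q|\le\gamma L/24$. Some union $A$ of pieces has between $L/4$ and $L/2$ nodes. At least $\gamma L/4$ edges of $\Gamma$ leave $A$, and at most $3|Q|\le\gamma L/8$ of them end in $Q$. The chordal graph omits the others. □

A state with no directed edges is a chordal graph, and its interactions are its nonempty cliques. Write $N=N_{u,v}$. By Table 2 of Chickering (2002a), the valid operators at such a state are the following.

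- InsertU$(u,v)$ is valid when $u$ and $v$ are not adjacent and $N$ separates them. It changes the score by $\Delta(u,v\mid N)$.
- DeleteU$(u,v)$ is valid when $u$ and $v$ are adjacent and $N$ is a clique. It changes the score by $-\Delta(u,v\mid N)$.
- MakeV$(u,z,v)$, for $z\in N$, is valid exactly when InsertU$(u,v)$ is. It changes the score by $\Delta(u,v\mid N)-\Delta(u,v\mid N\setminus\{z\})$.

The last expression follows from Corollary 17 of that paper and the identity $\Delta(v,z\mid W)=\Delta(z,v\mid W)$, which expresses score equivalence, with $W=(N\setminus\{z\})\cup\{u\}$.

**Part 1.** A chordal graph contains $p$ exactly when it includes the moral graph of $\mathcal G$. Take one that is minimal with this property. A DeleteU operator leads to a state that does not contain $p$. An InsertU or MakeV operator keeps every clique as an interaction and adds the interaction $\{u,v\}$ or $\{u,z,v\}$, so it increases the number of parameters. By (S2), the graph is a local maximum.

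It includes every edge of $\Gamma$ except possibly $x_Lx_1$. For large $L$, Lemma 14 applied to its restriction to the chain nodes gives a clique of linear size.

**Part 2: the distribution.** Let the variables take the values $\pm1$. Make $x_1$ uniform, and set

$$E[x_{i+1}\mid x_i]=\rho x_i,\qquad E[h\mid x,y]=(x+y)/4.$$

At $\rho=0$ the triples are mutually independent. Within a triple, $I(x;y)=0$, while $I(x;h)=I(y;h)$ and $I(x;y\mid h)$ are positive. By continuity, we can choose $\alpha>0$ and a small $\rho>0$ so that the following holds.

**(i)** In each triple, $I(x;h)$, $I(y;h)$ and $I(x;y\mid h)$ exceed $\alpha$. Every pair of nodes other than a sink and one of its parents has mutual information below $\alpha$.

All variables are uniform. Consecutive chain nodes have correlation $\rho$, whereas a sink has correlation between $0$ and $\rho/2$ with any node outside its triple. The mutual information of two uniform binary variables increases with the absolute value of their correlation. This gives a second property.

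**(ii)** $I(h;v)<I(x_i;x_{i+1})$ for every $i<L$, every sink $h$, and every $v$ outside the triple of $h$.

Let $p$ be a positive perfect distribution that is close enough to this one for (i) and (ii) to hold. The *gain* of an operator is the limit of its score change divided by $m$. Greedy search never chooses an operator when another has strictly larger gain.

**Part 2: the first moves.** Suppose that no edge joins two triples, and that the edge $x-y$ of a triple is present only if $x-h$ and $y-h$ are. The empty graph has this form. If some triple is not yet a triangle, there is an insertion with gain above $\alpha$ that joins a sink to one of its parents or closes a triangle.

Every other insertion has $N=\emptyset$ and gain below $\alpha$, by (i). Deletions have gain at most zero. The only MakeV operators have the form MakeV$(x,h,y)$. The gain of such an operator falls short of that of InsertU$(x,y)$ by $I(x;y)$, which is positive because the chain connects $x$ and $y$. The form of the state is therefore preserved until every triple is a triangle.

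**Part 2: all later moves.** We show that every later state is undirected, that each triple remains a triangle, and that no sink acquires another neighbor. Assume that the current state has these properties.

No edge of a triple is deleted. For an edge at a sink, the endpoints are adjacent in $\mathcal G$. For the edge $x-y$, the set $N_{x,y}$ includes their common child. In both cases the gain is negative.

Now let $u$ and $v$ be non-adjacent nodes separated by $N=N_{u,v}$. The set $N$ has no sinks, because the two neighbors of a sink are adjacent.

If $u\perp v\mid N$, then InsertU lowers the score by (S1). So does MakeV: either its gain is negative, or its score change is $-\frac12\left(2^{|N|}-2^{|N|-1}\right)\log m+O_p(1)$. We may therefore assume that $I(u;v\mid N)>0$.

Suppose that $u$ and $v$ are chain nodes. No node of $N$ lies between them on the chain, so $I(u;v\mid N\setminus\{z\})>0$ for each $z\in N$. Hence InsertU$(u,v)$ has strictly larger gain than every MakeV$(u,z,v)$.

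Suppose instead that $u$ is a sink $h$ with parents $x$ and $y$. Then $N$ is a proper subset of $\{x,y\}$, since $h\perp v\mid\{x,y\}$. Any InsertU or MakeV with endpoints $h$ and $v$ has gain at most $I(h;v\mid N)$. In each case we find an operator with larger gain.

- If $N=\emptyset$, the state is disconnected, so some $x_i$ and $x_{i+1}$ lie in different components. Joining them is valid, and it has larger gain by (ii).
- Otherwise, say $N=\{x\}$. Because $h-y$ is an edge, $x$ also separates $y$ from $v$. So $N_{y,v}=\{x\}$, and InsertU$(y,v)$ is valid. Its gain is
$$I(y;v\mid x)=I(y,h;v\mid x)=I(h;v\mid x)+I(y;v\mid x,h).$$
This is positive, so $\mathcal G$ has an active path from $y$ to $v$ given $x$. Conditioning also on the childless node $h$ cannot block that path. The last term is therefore positive, and the gain exceeds $I(h;v\mid x)$.

Every later move thus inserts or deletes an undirected edge between two chain nodes that are not matched to each other. The stated properties are preserved.

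The output is a chordal graph that includes the matching. By Lemma 14, it has a clique of more than $\gamma L/24$ nodes or omits at least $\gamma L/8-1$ edges of the chain. For large $L$, both parts of the theorem hold with $c=\gamma/36$. □
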